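# On the Information Bottleneck for Regular Gaussian Processes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The water-filling formula for the information bottleneck (IB) rate of jointly stationary Gaussian processes is revisited. A short proof is given, valid whenever the water level exists and one of the two marginal spectra has an integrable logarithm. The converse raises the signal-to-noise ratio (SNR) spectrum to the water level and applies one entropy inequality, which is derived from the chain rule. No single-letterization, rate allocation or eigenvalue distribution is needed. A supplement treats sources whose relevant process has an almost everywhere positive spectrum, with the water level still assumed to exist. There the formula holds at all rates exactly when the classical spectral formula for the mutual information rate holds, and an example shows that both can fail.

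## I. Introduction

The IB problem [1] asks how much information about a hidden variable survives when a correlated observation is compressed. For stationary Gaussian processes, Dikshtein, Weinberger and Shamai [2, Thm. 1] expressed the answer by water-filling on the SNR spectrum. Their derivation solves the problem exactly at each block length and then passes to the limit. We show that the finite-block solution can be bypassed, because a bound involving only three Gaussian entropies is asymptotically tight.

### A. Problem Formulation

Let $(\{X_t\},\{Y_t\})$ be real, centered, jointly stationary Gaussian processes with spectral densities $S_X,S_Y,S_{XY}$. Logarithms are natural, and integrals are over $f\in[-1/2,1/2]$. For $C>0$ define

$$R_n(C)=\sup\Big\{\tfrac1n I(X^n;Z):\ X^n\to Y^n\to Z,\ \ \tfrac1nI(Y^n;Z)\le C\Big\}.$$

The converse below allows any alphabet for $Z$, and the direct part uses $Z\in\mathbb R^n$. The SNR spectrum and its associated rate are

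$$\Gamma=\frac{|S_{XY}|^2}{S_XS_Y-|S_{XY}|^2},\qquad I_\Gamma=\frac12\int\log(1+\Gamma),$$

with $\Gamma=0$ where $S_{XY}=0$. By Wiener filtering, the error in estimating $X$ from the whole process $Y$ is independent of $Y$ and has spectrum $S_X/(1+\Gamma)$. The same holds with $X$ and $Y$ exchanged.

Put $\Gamma_\theta=\max\{\Gamma,\theta\}$. The *water level* $\theta\in(0,\infty)$ and the *water-filling rate* $R^*(C)$ are defined by

$$C=\frac12\int\log\frac{\Gamma_\theta}{\theta},\qquad R^*(C)=\frac12\int\log\frac{1+\Gamma_\theta}{1+\theta}.\tag{1}$$

By monotonicity and continuity in $\theta$, a water level exists exactly when $0<I_\Gamma<\infty$.

*Contributions:* Theorem 1 shows that $R_n(C)\to R^*(C)$ when the water level exists and $\log S_X$ or $\log S_Y$ is integrable. The complete proof is in Appendices A–D. Besides basic properties of entropy and linear filtering, it uses only the Kolmogorov–Szegő formula for the entropy rate of a single Gaussian process. In particular, the entropy power inequality (EPI) is not assumed.

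The statement in [2] lists no regularity hypothesis, but one is necessary. That paper's model uses the filter $S_{XY}/S_X$, so we also examine all sources with a water level and $S_X>0$ almost everywhere (a.e.). Theorem 2 determines which of them satisfy the formula for all $C$ and gives one that does not. It is not used in the proof of Theorem 1.

### B. Related Work

The Gaussian vector problem was solved in [3], [4], and with decoder side information in [5]. Spectral versions appear in [6], [7]. The closest proof is that of [2], which has five stages:

1. a singular value decomposition into parallel components;
2. single-letterization;
3. a scalar bound, obtained by citing the EPI;
4. a Karush–Kuhn–Tucker allocation of the rate;
5. Szegő's eigenvalue distribution theorem, applied to the SNR matrix.

The last stage needs further justification, since that matrix is generally not Toeplitz.

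Our ingredients have the following precedents. Applying the EPI to a whole block gives the vector form of Oohama's inequality [8, Lemma 8]. Making it tight by improving the source is the enhancement idea of Weingarten, Steinberg and Shamai [9], used for source coding in [10]. Here the enhancement is simply $\Gamma\mapsto\Gamma_\theta$. Lemma 1 is a known case of the conditional Shannon–Stam inequality [11]. Its proof uses Han's inequality [12] and is suggested by the strong data processing inequality for sums of i.i.d. variables [13]. We claim no priority for that device.

## II. Information Bottleneck for Gaussian Processes

### A. An Entropy Inequality for Random Vectors

For a random vector $U$ in $\mathbb R^n$, write $\mathcal P(U|Z)=e^{2h(U|Z)/n}/(2\pi e)$ for its conditional entropy power, and $\mathcal P(U)$ for the unconditional one.

**Lemma 1.** *Let $U$ have finite second moments and finite $h(U|Z)$. Let $B$ be a nondegenerate centered Gaussian vector independent of $(U,Z)$. Then*

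$$\mathcal P(U+B|Z)\ge \mathcal P(U|Z)+\mathcal P(B).$$

### B. Water-Filling for Gaussian Processes

Let $\mathcal P_n(S)$ be the entropy power of $n$ consecutive samples of a Gaussian process with spectrum $S$. It equals the $n$th root of their covariance determinant. The Kolmogorov–Szegő formula [11], [14] states that

$$\lim_{n\to\infty}\mathcal P_n(S)=\exp\int\log S\qquad\text{if }S,\ \log S\in L^1.\tag{2}$$

The next two lemmas bound the IB function from above and below.

**Lemma 2.** *Suppose $S_X>0$ a.e. Let $\Gamma'$ be an even function with $\Gamma'\ge\Gamma$ and $0<\Gamma'<\infty$ a.e. Then, for every $n$,*

$$e^{-2R_n(C)}\,\mathcal P_n(S_X)\ \ge\ \mathcal P_n\Big(\frac{S_X}{1+\Gamma'}\Big)+e^{-2C}\,\mathcal P_n\Big(\frac{\Gamma'S_X}{1+\Gamma'}\Big).\tag{3}$$

For an even function $\Lambda\ge0$, which will be the SNR spectrum of the test channel, put

$$c(\Lambda)=\frac12\int\log(1+\Lambda),\qquad r(\Lambda)=\frac12\int\log\frac{1+\Lambda}{1+\Lambda/(1+\Gamma)}.$$

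**Lemma 3.** *Suppose $\Gamma<\infty$ a.e. Let $\Lambda\ge0$ be even, bounded, and zero where $\Gamma=0$. If $c(\Lambda)<C$, then $\liminf_n R_n(C)\ge r(\Lambda)$.*

The bounds meet when $\Gamma'=\Gamma_\theta$ and $\Lambda$ approaches $\Gamma_\theta/\theta-1$.

**Theorem 1.** *Suppose $0<I_\Gamma<\infty$ and at least one of $\log S_X$, $\log S_Y$ is integrable. Then, for every $C>0$,*

$$\lim_{n\to\infty}R_n(C)=\frac12\int\log\Big[\frac{1+\Gamma(f)}{1+\theta}\Big]^+df,\tag{4}$$

*where $[x]^+=\max\{1,x\}$ and $\theta$ solves $\frac12\int\log[\Gamma(f)/\theta]^+df=C$.*

*Remark 1.* The spectra need not be continuous, bounded, or bounded away from zero. For example, the theorem covers a band-limited $X$ observed in white noise.

*Remark 2.* The optimal test channel discards the frequencies at which $\Gamma<\theta$. Raising their SNR to $\theta$ still does not make them worth describing, which explains why the enhancement costs nothing.

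## III. Sources Without a Log-Integrable Spectrum

Beyond Theorem 1, the validity of (4) reduces to that of Pinsker's formula [15],

$$\lim_{n\to\infty}\tfrac1nI(X^n;Y^n)=I_\Gamma.\tag{5}$$

**Theorem 2.** *Consider sources with $0<I_\Gamma<\infty$ and $S_X>0$ a.e.*

*(a) If $\Gamma$ is bounded, then (4) holds for every $C>0$.*

*(b) In general, (4) holds for every $C>0$ if and only if (5) holds.*

*(c) There is such a source, with $S_X$ and $S_Y$ bounded and positive a.e., for which (4) fails for some $C$.*

## IV. Concluding Remarks

For a source with a water level and one log-integrable marginal spectrum, the IB formula follows from a splitting of the estimation error, the chain rule and the Gaussian entropy rate. The argument also yields the finite-block bound (3). The predictive realization and the compound problem studied in [2] are separate questions and are not treated here.

## Appendix

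### A. Proof of Lemma 1

Fix $m\ge2$. Let $B_1,\dots,B_m$ be i.i.d. copies of $B$, independent of $(U,Z)$, and let $\bar B_k$ be the average of the first $k$. Define

$$T_j=U/\sqrt m+B_j-\bar B_m,\qquad j=1,\dots,m.$$

Fix $1\le k\le m$ and put $\lambda=k/m$. Apply to $T^k=(T_1,\dots,T_k)$ an orthogonal $k\times k$ matrix with first row $(1,\dots,1)/\sqrt k$. The first output is

$$\sqrt\lambda\,U+\sqrt k\,(\bar B_k-\bar B_m),$$

and its second term has the law of $\sqrt{1-\lambda}\,B$.

Every other row sums to zero. The other $k-1$ outputs are therefore orthonormal combinations of $B_1,\dots,B_k$ that are uncorrelated with $\bar B_k$ and $\bar B_m$. So they are i.i.d. copies of $B$, independent of the first output and $Z$. Hence

$$h(T^k|Z)=h\big(\sqrt\lambda\,U+\sqrt{1-\lambda}\,B\,\big|\,Z\big)+(k-1)h(B),\tag{6}$$

and all terms are finite.

Given $Z$, the $T_j$ are exchangeable. Since conditioning reduces entropy, $h(T_j|T^{j-1},Z)$ is nonincreasing in $j$. The chain rule then gives $h(T^k|Z)\ge\lambda\,h(T^m|Z)$. Substituting (6) for $k$ and for $m$,

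$$h\big(\sqrt\lambda\,U+\sqrt{1-\lambda}\,B\,\big|\,Z\big)\ge\lambda h(U|Z)+(1-\lambda)h(B).$$

Apply this to $U/\sqrt\lambda$ and $B/\sqrt{1-\lambda}$. For every rational $\lambda\in(0,1)$ we obtain

$$\mathcal P(U+B|Z)\ge\Big(\frac{\mathcal P(U|Z)}{\lambda}\Big)^{\lambda}\Big(\frac{\mathcal P(B)}{1-\lambda}\Big)^{1-\lambda}.$$

Now let $\lambda\to \mathcal P(U|Z)/(\mathcal P(U|Z)+\mathcal P(B))$. ∎

### B. Proof of Lemma 2

Let $\hat X$ be the conditional mean of $X$ given the process $Y$. Let $E$ and $B$ be stationary Gaussian processes, independent of each other and of $Y$, with spectra

$$S_B=\frac{S_X}{1+\Gamma'},\qquad S_E=\frac{S_X}{1+\Gamma}-S_B\ \ge0.$$

Their sum has the law of the error $X-\hat X$. We may therefore realize the source as

$$X=A+B,\qquad A=\hat X+E,\qquad S_A=\frac{\Gamma'S_X}{1+\Gamma'}.$$

Generate any admissible $Z$ from $Y^n$, using independent randomness. Then $B^n$ is independent of $(A^n,Z)$, and $A^n\to Y^n\to Z$. Data processing gives $I(A^n;Z)\le nC$, that is, $\mathcal P(A^n|Z)\ge e^{-2C}\mathcal P(A^n)$. By Lemma 1,

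$$e^{-2I(X^n;Z)/n}\,\mathcal P(X^n)=\mathcal P(X^n|Z)\ge \mathcal P(B^n)+e^{-2C}\,\mathcal P(A^n).$$

Taking the infimum over $Z$ proves (3). ∎

### C. Proof of Lemma 3

Approximate the real even function $\sqrt{\Lambda/S_Y}$ in $L^2(S_Y\,df)$ by trigonometric polynomials $F$ with real coefficients. Then $|F|^2S_Y\to\Lambda$ in $L^1$. Both $c$ and $r$ are $L^1$-continuous, because $\log(1+x)$ is 1-Lipschitz on $[0,\infty)$. It thus suffices to prove the conclusion when $\Lambda$ is the spectrum of $U=a*Y$, for a real filter $a$ of finite length.

Let $\hat U$ be the conditional mean of $U$ given the process $X$. The error $U-\hat U$ is independent of $X$ and has spectrum $\Lambda/(1+\Gamma)$. Given $\delta>0$, choose a finite-length filter $b$ with $\mathbb E(\hat U_t-(b*X)_t)^2\le\delta$.

Put $V=U+N$, where $N$ is independent white Gaussian noise of variance 1. Then $V$ has spectrum $1+\Lambda$, and $V-b*X$ has spectrum $1+\Lambda/(1+\Gamma)+s$, where $s\ge0$ and $\int s\le\delta$.

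Let both filters be supported in $[-L,L]$, and let $J=\{L+1,\dots,n-L\}$. Take $Z=V_J$, padded with zeros. It depends only on $Y^n$ and $N$, so $X^n\to Y^n\to Z$. Also, $(b*X)_J$ is a function of $X^n$. By (2),

$$I(Y^n;Z)=h(V_J)-h(N_J)=n\,c(\Lambda)+o(n),$$

$$I(X^n;Z)\ge h(V_J)-h\big((V-b*X)_J\big)\ge n\big(r(\Lambda)-\delta/2\big)+o(n).$$

Thus $Z$ is admissible for large $n$. Let $\delta\to0$. ∎

### D. Proof of Theorem 1

*Converse.* Suppose $\log S_X$ is integrable, and take $\Gamma'=\Gamma_\theta$. Since $\theta\le\Gamma'\le\theta+\Gamma$, all three spectra in (3) have integrable logarithms. Dividing by $\mathcal P_n(S_X)$ and using (2),

$$\liminf_n e^{-2R_n(C)}\ge\Phi(\Gamma'):=\frac{1+e^{-2C}\exp\int\log\Gamma'}{\exp\int\log(1+\Gamma')}.\tag{7}$$

By (1), the numerator equals $1+\theta$. Hence $\Phi(\Gamma_\theta)=e^{-2R^*(C)}$, and $\limsup_nR_n(C)\le R^*(C)$.

If only $\log S_Y$ is integrable, exchange $X$ and $Y$. This leaves $\Gamma$ unchanged, and it also leaves $R_n$ unchanged. Indeed, $I_\Gamma>0$ makes both marginal covariance matrices nonsingular. Whiten $X^n$ and $Y^n$, and use the polar decomposition to make their cross-covariance symmetric by an orthogonal map of one vector. These invertible maps preserve mutual informations, and the resulting pair is exchangeable.

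*Direct part.* Put $\Lambda^*=\Gamma_\theta/\theta-1$. Checking the cases $\Gamma\le\theta$ and $\Gamma>\theta$ gives

$$\frac{1+\Lambda^*}{1+\Lambda^*/(1+\Gamma)}=\frac{1+\Gamma_\theta}{1+\theta}.$$

So $c(\Lambda^*)=C$ and $r(\Lambda^*)=R^*(C)$. For $\varepsilon>0$, Lemma 3 applies to $\Lambda^*/(1+\varepsilon\Lambda^*)$. Letting $\varepsilon\downarrow0$, monotone convergence gives $\liminf_nR_n(C)\ge R^*(C)$. ∎

### E. Proof of Theorem 2

The direct part above did not use log-integrability of $S_X$ or $S_Y$, so only the converse is in question. Also, apply Lemma 3 to $\Lambda=M\mathbf 1_{\{\Gamma>0\}}$ with $C>c(\Lambda)$, and let $M\to\infty$. Since $nR_n(C)\le I(X^n;Y^n)$, every source with $\Gamma<\infty$ a.e. satisfies

$$\liminf_n\tfrac1nI(X^n;Y^n)\ge I_\Gamma,\tag{8}$$

even when $I_\Gamma=\infty$.

*Part (a).* We show that (7) holds for every bounded even $\Gamma'\ge\Gamma_\theta$. Write $S=S_X$. By (3), it suffices to prove

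$$\liminf_n\,\log\frac{\mathcal P_n(gS)}{\mathcal P_n(S)}\ge\int\log g\tag{9}$$

for even $g$ with $\log g$ bounded.

Choose a basis $\varphi_1,\dots,\varphi_n$ of $\operatorname{span}\{e^{2\pi ikf}:0\le k<n\}$ that is orthonormal in $L^2(S\,df)$ and orthogonal in $L^2(gS\,df)$. Then $\kappa_n=\frac Sn\sum_k|\varphi_k|^2$ is a probability density. By Jensen's inequality,

$$\log\frac{\mathcal P_n(gS)}{\mathcal P_n(S)}=\frac1n\sum_k\log\int g|\varphi_k|^2S\ \ge\int\kappa_n\log g.$$

We finish with the Máté–Nevai argument, as presented in [16, Sec. 3]. Expand $q(u)=\sum_{k=0}^{n-1}e^{2\pi ik(u-f)}$ in this basis and apply Cauchy–Schwarz at $u=f$:

$$n^2\le\sum_k|\varphi_k(f)|^2\int|q|^2S=n\,\sigma_n(f)\sum_k|\varphi_k(f)|^2,$$

where $\sigma_n$ is the Fejér mean of $S$. Fejér means of an integrable function converge to it a.e., so $\kappa_n\ge S/\sigma_n\to1$ a.e. Therefore $\int|\kappa_n-1|=2\int\max\{1-\kappa_n,0\}\to0$, which proves (9).

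*Part (b), sufficiency.* Let $X'=X+\varepsilon\tilde X$, where $\tilde X$ is an independent copy of $X$. The pair $(X',Y)$ has the bounded SNR spectrum

$$\Gamma^\varepsilon=\frac{\Gamma}{1+\varepsilon^2(1+\Gamma)}.$$

Since $X'^n\to X^n\to Y^n\to Z$,

$$I(X^n;Z)-I(X'^n;Z)=I(X^n;Z|X'^n)\le I(X^n;Y^n|X'^n)=I(X^n;Y^n)-I(X'^n;Y^n).$$

Apply (7), as established in part (a), and (8) to $(X',Y)$. Together with (5), they give

$$\limsup_nR_n(C)\le-\tfrac12\log\Phi\big(\max\{\Gamma^\varepsilon,\theta\}\big)+I_\Gamma-I_{\Gamma^\varepsilon}.$$

As $\varepsilon\downarrow0$, the right side tends to $R^*(C)$ by monotone convergence.

*Part (b), necessity.* Suppose (5) fails. By (8), there is $K>I_\Gamma$ with $I(X^n;Y^n)>nK$ for infinitely many $n$. For each such $n$, choose $\varepsilon$ by continuity so that $I(X'^n;Y^n)=nK$.

Write $X'^n=M+E$ with $M=\mathbb E[X'^n|Y^n]$, so that $h(X'^n)-h(E)=nK$. Let $Z=M+\eta\tilde E$, where $0<\eta<1$ and $\tilde E$ is an independent copy of $E$. The covariance of $Z$ is at most that of $X'^n$. Hence

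$$I(Y^n;Z)\le h(X'^n)-h(\eta E)=n(K-\log\eta),$$

$$I(X^n;Z)\ge I(X'^n;Z)\ge h(X'^n)-h(E-\eta\tilde E)=nK-\tfrac n2\log(1+\eta^2).$$

For small $\eta$ and $C=K-\log\eta$, this gives $\limsup_nR_n(C)>I_\Gamma\ge R^*(C)$.

*Part (c).* Let $D_k=\{2^{-k-1}<|f|\le2^{-k}\}$ for $k\ge1$. Take $Y=X+W$ with $X$ and $W$ independent, and

$$S_W=e^{-4^k}\ \text{on }D_k,\qquad S_X=S_W+\sum_ku_k.$$

Each $u_k$ is either the *flat* function $4^{-k}\mathbf 1_{D_k}$ or a *comb*, meaning the indicator of a symmetric subset occupying a fraction $4^{-k}$ of $D_k$. Finely and evenly spaced combs approximate any finite set of Fourier coefficients of the flat function.

Here $\Gamma=S_X/S_W\ge1$. If all $u_k$ are combs, then $2I_\Gamma\le\log2+\sum_k2^{-k}<\infty$. If $u_j$ is flat for all $j\ge k$, then

$$2I_\Gamma\ge\sum_{j\ge k}2^{-j}(4^j-j\log4)=\infty.$$

We choose the combs inductively. Given combs $u_1,\dots,u_{k-1}$, let the $k$th source have all later terms flat. By (8), it satisfies $I(X^{n_k};Y^{n_k})>kn_k$ for some $n_k>n_{k-1}$, where $n_0=0$. By continuity, there is $\eta_k>0$ such that this inequality survives changes of at most $\eta_k$ in the autocovariances of $X$ at lags below $n_k$. Choose a comb $u_k$ whose Fourier coefficients at these lags are within $2^{-k}\min_{i\le k}\eta_i$ of the flat ones.

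The final source has $0<I_\Gamma<\infty$. At lags below $n_k$, its autocovariances differ from those of the $k$th source by at most $\sum_{j\ge k}2^{-j}\eta_k\le\eta_k$. It therefore satisfies $I(X^{n_k};Y^{n_k})>kn_k$ for every $k$. So (5) fails, and by part (b), (4) fails for some $C$. ∎
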